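\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbb{X}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eqs}{\approx^*}
\newcommand{\sub}{\subseteq^*}
\newcommand{\mvd}{\twoheadrightarrow}

\title{Implication Problems for Marginal Distributions\\ over Arbitrary Positive Semirings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study functional dependencies and unary marginal identities in semiring team semantics, together with marginal distribution equivalences and inclusions of arbitrary arity. Without inclusions, one axiomatization is complete over every positive semiring. This removes two restrictions from a theorem of Hirvonen: that addition be cancellative and that the equivalences be unary. With inclusions, and for atoms with nonempty sides, the positive semirings give exactly five implication relations. We characterize the five cases algebraically, axiomatize each, and decide each in polynomial time. Over commutative and multiplicatively cancellative positive semirings, we also axiomatize unary identities and equivalences together with either functional dependencies and saturated conditional independence, or unary functional dependencies and independence atoms. Finally, implication becomes undecidable over every positive semiring if functional dependencies are combined with binary marginal identities, or if equivalences of arbitrary arity are combined with a single independence atom.
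\end{abstract}

\section{Introduction}

A constraint on a table can often be read in several ways, depending on whether the rows form a set, a bag, or a probability distribution. Annotating the rows with elements of a semiring $K$ \cite{GKT} covers all these readings, and in team semantics the annotated tables are called $K$-teams \cite{Barlag}. One can then ask which inferences between constraints are valid over every $K$, and which algebraic properties of $K$ govern the others.

We consider this question for atoms that compare marginal distributions. A \emph{marginal identity} (MI) says that two tuples of variables give the same weight to each value. A \emph{marginal distribution equivalence} (MDE) says that they have the same multiset of nonzero weights. A \emph{marginal distribution inclusion} (MDI) says that one of these multisets is contained in the other. The prefix U marks the unary versions. All these atoms interact with functional dependencies (FDs), since they constrain the numbers of distinct values.

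Hirvonen \cite{Hir24} axiomatized FD+UMI+UMDE over probability distributions, building on the work of Cosmadakis, Kanellakis and Vardi \cite{CKV} on unary inclusion dependencies. Our starting point is her theorem that the same axioms are complete over every \emph{additively cancellative} positive semiring \cite[Theorem 5]{Hir}. She notes that it suffices for some element to have pairwise distinct multiples; this still excludes, for instance, all finite and all idempotent semirings. The same paper introduces MDIs and axiomatizes unary MDIs on their own. It leaves open the implication problems for MDEs and MDIs of higher arity, the interaction of MDIs with other atoms, and two joint problems involving saturated conditional independence (SCI) and independence atoms (IA).

Our main results extend that theorem to all positive semirings and to MDEs and MDIs of all arities. For FD+UMI+MDE, implication does not depend on the semiring (Theorem~\ref{thm:mde}). Once MDIs are added, the positive semirings fall into five types, according to which elements are absorbed by others and how these elements add. We give an axiomatization for each type (Theorem~\ref{thm:mdi}). It is complete, with one proviso that concerns only the fifth type: the conclusion must not be an MDI whose left side is forced to be constant. This never happens when all sides of atoms are nonempty, and then there are exactly five implication relations (Corollary~\ref{cor:five}). The closest classification we know is the dichotomy of Hannula, Ismikhanov and Virtema \cite{HIV} for weighted inclusion dependencies, which compare weights value by value.

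We also settle the two joint problems with independence, under the usual assumptions on multiplication. Their counterparts for unary inclusion dependencies over relations were solved in \cite{CKV,HKL}. Two undecidability results show that the remaining arity restrictions cannot simply be dropped. Table~\ref{tab} gives an overview.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|l|l}
Implication problem & Positive semirings & Axiomatization & Complexity\\
\hline
FD+UMI+MDE & all & Theorem \ref{thm:mde} & in \textsf{P}\\
FD+UMI+MDE+MDI & types 1--4 & Theorem \ref{thm:mdi} & in \textsf{P}\\
\quad the same, with nonempty sides & all & Theorem \ref{thm:mdi} & in \textsf{P}\\
FD+UMI+UMDE+SCI & comm., mult.\ canc. & Theorem \ref{thm:sci} & in \textsf{P}\\
UFD+UMI+UMDE+IA & comm., mult.\ canc. & Theorem \ref{thm:ia} & in \textsf{P}\\
UFD + MIs of arity $\le 2$ & all & & undecidable\\
MDE + one IA or one SCI & all & & undecidable\\
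\hline
\end{tabular}
\caption{Summary of the results. The last column is proved in Section~\ref{sec:compl}.}\label{tab}
\end{table}

Our counterexamples use several known ideas. Attaching rows to a central row and repeating them to balance counts goes back to \cite{CKV,Hir24}. Giving the central row an absorbing weight is suggested in a footnote in \cite[Section 7]{Hir}. The new ingredients are the division into five types, the rules for the intermediate types, and constructions that control the multiplicity of one weight separately from the number of values.

\section{Preliminaries}

\subsection{Semirings}

Throughout, $K=(K,+,\times,0,1)$ is a \emph{positive} semiring: $0\neq1$, a sum is zero only if both summands are, and a product is zero only if some factor is. We write $nk$ for the sum of $n$ copies of $k$. The semiring is \emph{weakly additively cancellative} if $k+b=k$ implies $b=0$, \emph{multiplicatively cancellative} if nonzero factors can be cancelled, and \emph{idempotent} if $k+k=k$ for all $k$. A subset of $K$ is \emph{selective} if $u+v\in\{u,v\}$ for all its elements $u,v$.

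\begin{definition}
An element $b\in K$ is \emph{small} if $k+b+c=k$ for some $k,c\in K$, and \emph{large} otherwise. The set of small elements is denoted by $S$.
\end{definition}

\begin{lemma}\label{lem:small}
\begin{itemize}
\item[(i)] A sum is small iff all its summands are small.
\item[(ii)] $S\neq\{0\}$ iff there are nonzero $a,b$ with $a+b=a$.
\item[(iii)] If $S\neq K$, then $1$ is large.
\end{itemize}
\end{lemma}
\begin{proof}
(i) If $b$ and $b'$ are small, add the two witnessing equations. If $b+b'$ is small, its witnessing equation also serves for $b$ and for $b'$.
(ii) If $k+b+c=k$ and $b\neq0$, then $k$ and $b+c$ are nonzero by positivity. The converse is immediate.
(iii) If $k+1+c=k$, multiplying by an arbitrary element shows that this element is small.
\end{proof}

\begin{definition}
The semiring $K$ has
\begin{itemize}
\item \emph{type 1} if $S=\{0\}$, that is, $K$ is weakly additively cancellative;
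\item \emph{type 2} if $K$ is selective (and hence $S=K$);
\item \emph{type 3} if $S$ is selective, $\{0\}\neq S\neq K$, and $k+b=k$ for all large $k$ and small $b$;
\item \emph{type 4} if $S$ is selective and $k+b\neq k$ for some large $k$ and small $b$;
\item \emph{type 5} if $S$ is not selective.
\end{itemize}
\end{definition}
Every positive semiring has exactly one type, and all five types occur.

\begin{example}
The semirings $\N$, $\mathbb{R}_{\ge0}$ and $\N[X]$ have type 1. The Boolean semiring $\B$ and the tropical, Viterbi and fuzzy semirings have type 2. Let $\N[\varepsilon]$ consist of the elements $n$ and $n+\varepsilon$ for $n\in\N$, where $\varepsilon+\varepsilon=\varepsilon\times\varepsilon=\varepsilon$. Here $S=\{0,\varepsilon\}$, and the type is 4. Identifying $n+\varepsilon$ with $n$ for all $n\geq1$ gives a semiring of type 3. The semiring $\N\cup\{\infty\}$ and the semiring $\B[p,q]$ of polynomials with Boolean coefficients have type 5.
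\end{example}

\subsection{$K$-Teams and Dependencies}

Let $D$ be a finite set of variables. We write $UV$ for the union of $U,V\subseteq D$ and identify a variable with its singleton. A \emph{$K$-team} $\X$ is a finite set of rows (assignments on $D$), each with a weight in $K$. Rows of weight zero affect none of our atoms, so we assume that all weights are nonzero.

The \emph{marginal} $|\X_{U=a}|$ is the total weight of the rows in which $U$ has the value $a$. By positivity, it is nonzero iff such a row exists. Let $\mu(U)$ be the multiset of nonzero marginals of $U$, and let $n(U)$ be its size, which is the number of values of $U$. The large and the small elements of $\mu(U)$ form the multisets $\mu_L(U)$ and $\mu_S(U)$. We write multisets additively, with $m[k]$ standing for $m$ copies of $k$.

The atoms are those of \cite{Hir}. We use sets in place of tuples where the order is irrelevant.
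\begin{itemize}
\item The FD $U\to V$ holds if any two rows that agree on $U$ agree on $V$. The UFDs are the atoms $x\to y$ and $\emptyset\to y$.
\item The MI $\bar x\approx\bar y$, for repetition-free tuples of equal length, holds if $|\X_{\bar x=\bar a}|=|\X_{\bar y=\bar a}|$ for all $\bar a$.
\item The MDE $U\eqs V$ holds if $\mu(U)=\mu(V)$.
\item The MDI $U\sub V$ holds if $\mu(U)\subseteq\mu(V)$ as multisets.
\item The conditional independence $U\perp_WV$ holds if, for all values $a,b,c$,
\[
|\X_{W=a,U=b,V=c}|\times|\X_{W=a}|=|\X_{W=a,U=b}|\times|\X_{W=a,V=c}|.
\]
The IA $U\perp V$ is the case $W=\emptyset$. The SCI $W\mvd Y$ is $(Y\setminus W)\perp_W(D\setminus WY)$. (Overlapping sides in a saturated atom amount to an additional FD.)
\end{itemize}

\section{Implication Problems and Axioms under Semiring Semantics}

\subsection{Implication Problems}

We write $\Sigma\models_K\tau$ if every $K$-team over $D$ that satisfies $\Sigma$ satisfies $\tau$. An \emph{Armstrong relation} for $\Sigma$ within a class of atoms is a team that satisfies exactly those atoms of the class that $\Sigma$ implies. The following facts underlie our rules.

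\begin{lemma}\label{lem:basic}
Let $\X$ be a $K$-team.
\begin{itemize}
\item[(i)] If $V\to U$ holds, then $n(U)\le n(V)$. In case of equality, $U\to V$ and $U\eqs V$ hold.
\item[(ii)] If $U\sub V$ holds, then $\mu_L(U)=\mu_L(V)$ and $n(U)\le n(V)$. If also $n(U)=n(V)$, then $U\eqs V$ holds.
\item[(iii)] If $S$ is selective and $V\to U$ holds, then $\mu_S(U)\subseteq\mu_S(V)$.
\end{itemize}
\end{lemma}
\begin{proof}
If $V\to U$ holds, the values of $V$ map onto those of $U$, and each marginal of $U$ is the sum of the marginals of $V$ in its fibre. This gives (i). If such a sum is small, then so are its summands. When $S$ is selective, the sum therefore equals one of them, which gives (iii).

For (ii), both $\mu(U)$ and $\mu(V)$ sum to the total weight $t$. Adding the elements of $\mu(V)-\mu(U)$ to $t$ thus gives $t$, so they are all small. The other claims are clear.
\end{proof}

In particular, over every $K$,
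\begin{equation}\label{eq:fd}
V\to U,\qquad UV\eqs V,\qquad UV\sub V\qquad\text{are equivalent.}
\end{equation}

\begin{remark}
Question (ii) of \cite[Section 7]{Hir} asks whether reflexivity, transitivity and permutation (with symmetry, for MDEs) are complete for MDIs or MDEs over some semirings. They are complete over none. By \eqref{eq:fd}, we always have $xy\sub x\models_K x\sub xy$ and $x\eqs xy\models_K xz\eqs xyz$, and those rules derive neither implication.
\end{remark}

\subsection{Sound Axioms}

A \emph{link from $U$ to $V$} is one of the atoms
\[
V\to U,\qquad U\eqs V,\qquad U\sub V.
\]
Each of them implies $n(U)\le n(V)$. A \emph{loose link} from $U$ to $V$ is a link from $U$ to $V$ or the atom $V\sub U$. A \emph{(loose) chain} from $U_0$ to $U_m$ consists of a (loose) link from $U_j$ to $U_{j+1}$ for each $j<m$. For a set $\Lambda$ of atoms, $\Lambda^s$ is obtained by replacing each $\sub$ with $\eqs$. Consider the following rules.

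\begin{description}
\item[FD] Armstrong's rules \cite{Arm}: $\vdash U\to V$ for $V\subseteq U$; transitivity; and $U\to V\vdash UW\to VW$.
\item[EQ] Reflexivity, symmetry and transitivity for UMIs and for MDEs; and $x\approx y\vdash x\eqs y$.
\item[CYCLE1] $\Lambda\cup\Lambda'\vdash U\eqs V$, if $\Lambda$ is a chain from $U$ to $V$ and $\Lambda'$ is a chain from $V$ to $U$.
\item[CYCLE2] $\Lambda\cup\{U\to V\}\vdash V\to U$, if $\Lambda$ is a chain from $U$ to $V$.
\item[MDI] Transitivity for MDIs; and $U\eqs V\vdash U\sub V$.
\item[T1] $U\sub V\vdash V\sub U$.
\item[T2] $V\to U\vdash U\sub V$.
\item[T3] $\Lambda\cup\{V\to U\}\vdash U\sub V$, if $\Lambda^s\vdash_{\A_0}U\eqs V$.
\item[T4] $\Lambda\cup\{V\to U\}\vdash U\sub V$, if $\Lambda$ is a loose chain from $V$ to $U$.
\end{description}

The system $\A_0$ consists of FD, EQ and the MDI-free instances of the cycle rules, which generalize the unary cycle rules of \cite{CKV,Hir24}. The system $\A_5$ consists of FD, EQ, both cycle rules and MDI. For $1\le i\le4$, the system $\A_i$ is $\A_5$ together with T$i$. The side condition of T3 can be checked in polynomial time (Theorem~\ref{thm:ptime}).

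\begin{proposition}\label{prop:sound}
The systems $\A_0$ and $\A_5$ are sound over every positive semiring. For $1\le i\le 4$, the system $\A_i$ is sound over every positive semiring of type $i$.
\end{proposition}
\begin{proof}
The rules FD, EQ and MDI are clearly sound. The premises of a cycle rule form a closed chain, so $n$ is constant along it, and Lemma~\ref{lem:basic}(i),(ii) gives the conclusion. In type 1 we have $\mu=\mu_L$, and in type 2 we have $\mu=\mu_S$. So T1 and T2 follow from parts (ii) and (iii) of that lemma.

For T3 and T4, let $\X$ satisfy the premises. By Lemma~\ref{lem:basic}(iii), it suffices to show that $\mu_L(U)=\mu_L(V)$.

Suppose that $K$ has type 3. Delete the rows of small weight from $\X$. Small marginals become zero. Large marginals do not change, since large elements absorb small ones. The new team therefore has the multisets $\mu_L(W)$ as its multisets of marginals, and it satisfies the FDs, UMIs and MDEs of $\Lambda$. By Lemma~\ref{lem:basic}(ii), it satisfies all of $\Lambda^s$. Soundness of $\A_0$ now gives $\mu_L(U)=\mu_L(V)$.

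Suppose that $K$ has type 4. Write $k\sqsubseteq k'$ if $k'=k+b$ for some small $b$. This preorder is antisymmetric: if $k+b+c=k$ with $b$ small, then $b+b=b$, so $k+b=k+b+b+c=k$.

Call a value \emph{heavy} if its marginal is large. The premises of T4 form a closed loose chain through $U$ and $V$. Consider one of its steps, from $W$ to $W'$. If the step is an MDE or an MDI, there is a weight-preserving bijection from the heavy values of $W'$ to those of $W$. If the step is $W'\to W$, then by Lemma~\ref{lem:small}(i) the associated function maps the heavy values of $W'$ onto those of $W$. Since the chain is closed, all these surjections are bijections. So each fibre contains at most one heavy value, and each bijection weakly increases marginals in the order $\sqsubseteq$.

Composing the bijections around the chain gives a permutation of a finite set. After several rounds, every heavy value returns to itself. By antisymmetry, all the bijections preserve marginals, so $\mu_L(U)=\mu_L(V)$.
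\end{proof}

\section{Complete Axiomatizations}

We first develop tools for prescribing multisets of marginals. We then treat equivalences, inclusions and independence in turn.

\subsection{Profiles and stars}

Fix a set $\Delta$ of atoms over $D$ that is closed under $\A_0$, and also under $\A_5$ if it contains MDIs. Let $W^+=\{x:W\to x\in\Delta\}$. Call $W$ \emph{closed} if $W=W^+$, and \emph{constant} if $W\subseteq\emptyset^+$. Let $\C$ be the family of closed sets other than $D$. Write $U\preceq V$ if $\Delta$ contains a chain from $U$ to $V$. This is a preorder extending inclusion, and the cycle rules give the following.
\begin{itemize}
\item[(P1)] $U\preceq V\preceq U$ iff $U\eqs V\in\Delta$. In particular, $W\eqs W^+\in\Delta$.
\item[(P2)] If $C\subsetneq C'$ are closed, then $C'\not\preceq C$.
\item[(P3)] If $U\preceq V$ and $V$ is constant, then $U$ is constant.
\end{itemize}
For $C\in\C$, let $\rho_C(W)=0$ if $W\subseteq C$, and $\rho_C(W)=1$ otherwise. A \emph{profile} is a sum $\sum_{C\in\C}m_C\rho_C$ with nonnegative integer coefficients.

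\begin{lemma}\label{lem:profile}
\begin{itemize}
\item[(i)] Every $h\colon2^D\to\mathbb{Z}$ with $h(\emptyset)=0$ and $h(W)=h(W^+)$ for all $W$ is an integer combination of the functions $\rho_C$.
\item[(ii)] There is a profile $r$, with all coefficients positive, such that
\[
W\preceq W'\ \Rightarrow\ r(W)\le r(W'),\qquad r(W)=r(W')\ \Leftrightarrow\ W\eqs W'\in\Delta.
\]
Given $U\not\preceq V$, we can also require $r(U)>r(V)$.
\end{itemize}
\end{lemma}
\begin{proof}
For integers $m_C$, let $g(W)$ be the sum of the $m_C$ with $W\subseteq C\in\C$. Then $g(D)=0$, $g(W)=g(W^+)$, and
\[
\sum_{C\in\C}m_C\rho_C(W)=g(\emptyset)-g(W).
\]
For $C\in\C$, the number $g(C)$ is $m_C$ plus coefficients of strictly larger closed sets.

For (i), choose the $m_C$ from larger sets to smaller ones so that $g(C)=h(D)-h(C)$. Then $g(\emptyset)-g(W)=h(W)$.

For (ii), order the equivalence classes of $\preceq$ linearly, extending $\preceq$. If $U\not\preceq V$ is given, put the class of $U$ above that of $V$. By (P2), the top class consists of the sets with closure $D$, and $g$ vanishes there. Treat the other classes in descending order. If $C$ is a closed set in the current class, then by (P2) all strictly larger closed sets have been treated already. So we can choose positive $m_C$ for the closed sets in this class such that $g$ takes a single value on the class, greater than all previous values. Then $r=g(\emptyset)-g$ is as required, by (P1).
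\end{proof}

From now on, $r$ denotes a profile as in (ii).

A \emph{star} consists of a row called its \emph{centre} and any number of rows called \emph{satellites}. Each satellite has a label $C\in\C$. It agrees with the centre on $C$, and outside $C$ it has values that occur in no other row. To attach \emph{$f$-satellites of weight $b$}, for a profile $f=\sum m_C\rho_C$, means to attach $m_C$ satellites with label $C$ and weight $b$ for every $C\in\C$. For any $W$, exactly $f(W)$ of these have a $W$-value of their own, and the others share the $W$-value of the centre.

When $\emptyset^+\neq D$, we also use teams made of several stars, whose centres agree on $\emptyset^+$ and differ everywhere else. For nonconstant $W$, the multiset $\mu(W)$ is then the sum of the contributions of the stars. For constant $W$, its only element is the total weight.

Any two rows of such a team agree exactly on a closed set, so all FDs in $\Delta$ hold. If every $C\in\C$ occurs as a label, no other FD holds: an FD $U\to V\notin\Delta$ is violated by a satellite labelled $U^+$ and its centre.

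The next lemma takes care of the UMIs. We apply it at the end of every construction in this section.

\begin{lemma}\label{lem:rename}
Suppose that a nonempty team satisfies $x\eqs y$ whenever $x\approx y\in\Delta$. Then its values can be renamed injectively, column by column, so that it satisfies exactly the UMIs in $\Delta$. This does not affect FDs, MDEs, MDIs or conditional independence atoms.
\end{lemma}
\begin{proof}
The UMIs in $\Delta$ form an equivalence relation on $D$. Within each class, identify the value sets by bijections that preserve marginals. Use disjoint value sets for different classes.
\end{proof}

\subsection{Marginal distribution equivalence}

\begin{theorem}\label{thm:mde}
The system $\A_0$ is sound and complete for FD+UMI+MDE over every positive semiring. Moreover, for each set $\Sigma$ of such atoms there is one set of rows which, with all weights $1$, is an Armstrong relation for $\Sigma$ over every positive semiring.
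\end{theorem}
\begin{proof}
Let $\Delta$ be the closure of $\Sigma$. Take one star with $r$-satellites, and give every row the weight $1$. If there are $M$ satellites, then
\[
\mu(W)=\big[(1+M-r(W))\,1\big]+r(W)[1].
\]
This multiset depends only on $r(W)$ and has size $1+r(W)$. Hence $W\eqs W'$ holds iff $r(W)=r(W')$, that is, iff it belongs to $\Delta$. The team also satisfies exactly the FDs in $\Delta$ and, after renaming, exactly the UMIs in $\Delta$.
\end{proof}

\begin{corollary}
The axiomatization of FD+UMI+UMDE in \cite[Theorem 5]{Hir} is sound and complete over every positive semiring.
\end{corollary}
\begin{proof}
It is sound and complete over $\mathbb{R}_{\geq0}$. By Theorem~\ref{thm:mde}, implication for this class does not depend on the semiring.
\end{proof}

\subsection{Marginal distribution inclusion}

Call a pair $(\Sigma,\tau)$ \emph{degenerate} if $\tau$ is an MDI $U\sub V$ and $\Sigma\vdash_{\A_5}\emptyset\to U$.

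\begin{theorem}\label{thm:mdi}
Let $K$ be a positive semiring of type $i$, and let $\Sigma\cup\{\tau\}$ be a set of FDs, UMIs, MDEs and MDIs. If $i=5$, assume that $(\Sigma,\tau)$ is not degenerate. Then
\[
\Sigma\models_K\tau\quad\text{iff}\quad\Sigma\vdash_{\A_i}\tau .
\]
\end{theorem}
\begin{proof}
Soundness is Proposition~\ref{prop:sound}. Let $\Delta$ be the closure of $\Sigma$ under $\A_i$, and let $\tau\notin\Delta$. We construct a team that satisfies $\Delta$ and violates $\tau$. To see that a team made of stars satisfies $\Delta$, it suffices to check the MDIs. Indeed, every MDE in $\Delta$ comes with both corresponding MDIs, and Lemma~\ref{lem:rename} then handles the UMIs.

\medskip\noindent\emph{Type 1.}
By T1, MDI and CYCLE1, an MDI belongs to $\Delta$ iff the corresponding MDE does. By Lemma~\ref{lem:basic}(ii), the two atoms are also equivalent over $K$. So the star from the proof of Theorem~\ref{thm:mde}, built for $\Delta$, satisfies exactly the atoms in $\Delta$.

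\medskip\noindent\emph{A reduction for types 2--5.}
Choose nonzero $a,b$ with $a+b=a$. A star with a centre of weight $a$ and $r$-satellites of weight $b$ has
\[
\mu(W)=[a]+r(W)[b].
\]
It satisfies $\Delta$ and violates every FD, UMI and MDE outside $\Delta$. If $U\not\preceq V$, it also violates $U\sub V$ for a suitable choice of $r$.

We may therefore assume that $\tau$ is $U\sub V$ and that $\Delta$ contains a chain through sets $U=U_0,\dots,U_m=V$. Since $\tau\notin\Delta$, the rules MDI show that for some $j$,
\begin{equation}\label{eq:bad}
U_{j+1}\to U_j\in\Delta\qquad\text{and}\qquad U_j\sub U_{j+1}\notin\Delta.
\end{equation}

\medskip\noindent\emph{Type 2.}
Here \eqref{eq:bad} contradicts T2, so no case remains.

\medskip\noindent\emph{Type 3.}
Suppose that $\Delta^s\vdash_{\A_0}U\eqs V$. This closes the chain, so CYCLE1 gives $\Delta^s\vdash_{\A_0}U_j\eqs U_{j+1}$. Then T3 contradicts \eqref{eq:bad}.

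Hence Theorem~\ref{thm:mde} gives a team with all weights $1$ that satisfies $\Delta^s$, and thus $\Delta$, but not $U\eqs V$. All its nonzero marginals are large, by Lemma~\ref{lem:small}. So it violates $U\sub V$, by Lemma~\ref{lem:basic}(ii).

\medskip\noindent\emph{Type 4.}
Let $\D$ be the family of sets from which $\Delta$ contains a loose chain to $U$. It contains $U$ and all constant sets, and it is closed under subsets and under $W\mapsto W^+$. For each MDI in $\Delta$, it contains both sides or neither. Moreover, $V\notin\D$. Otherwise there would be a loose chain from $U_{j+1}$ through $V$ and $U$ to $U_j$, and T4 would contradict \eqref{eq:bad}. In particular, $V$ is nonconstant and $D\notin\D$.

Choose a large $k$ and a small $b$ with $k+b\neq k$. Then $b\neq0$ and $b+b=b$. Also $k+b\neq b$, since $k+b$ is large. Let $h=\sum_{C\in\C\cap\D}\rho_C$. Since all coefficients of $r$ are positive, $r-h$ is a profile. Take two stars:
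\begin{itemize}
\item a centre of weight $k$ with $h$-satellites of weight $b$;
\item a centre of weight $b$ with $(r-h)$-satellites of weight $b$.
\end{itemize}
The first centre shares its $W$-value with some satellite iff $W\in\D$. Therefore
\[
\mu(W)=\begin{cases}
[k+b]&\text{if $W$ is constant},\\
[k+b]+(1+r(W))[b]&\text{if $W\in\D$ is nonconstant},\\
[k]+(1+r(W))[b]&\text{if }W\notin\D.
\end{cases}
\]
By the properties of $\D$, monotonicity of $r$ and (P3), every MDI in $\Delta$ holds. But $k+b$ occurs in $\mu(U)$ and not in $\mu(V)$.

\medskip\noindent\emph{Type 5.}
By assumption $U$ is nonconstant, and by (P3) so is $V$. Choose small $u,v$ such that $w=u+v\notin\{u,v\}$. Then $u,v,w$ are nonzero. As $w$ is small, there are $a,c$ with $a+w+c=a$. Here $a\neq0$, and we may assume $c\neq0$ by replacing $c$ with $c+w+c$. Let $\beta\in\{1,2\}$ be the multiplicity of $w$ in $[w]+[c]$.

Put $h(W)=1$ if $U\sub W\in\Delta$, and $h(W)=0$ otherwise. By (P1) and (P3), Lemma~\ref{lem:profile}(i) applies to $h$. So for a sufficiently large integer $N\geq1$,
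\[
f=\beta Nr-h=\sum_{C\in\C}m_C\rho_C
\]
is a profile. Let $M=\sum_Cm_C$, and take the following stars:
\begin{itemize}
\item a centre of weight $a$, with $Nr$-satellites of weight $w$ and $Nr$-satellites of weight $c$;
\item for each $C\in\C$, exactly $m_C$ stars with a centre of weight $u$ and one satellite, of label $C$ and weight $v$;
\item $M$ stars that consist only of a centre of weight $c$.
\end{itemize}
The total weight is $a$ plus a multiple of $w+c$, so it equals $a$. The same holds for the $W$-marginal at the first centre, for any $W$. Thus $\mu(W)=[a]$ for constant $W$. For nonconstant $W$,
\[
\mu(W)=[a]+Nr(W)\big([w]+[c]\big)+f(W)\big([u]+[v]\big)+\big(M-f(W)\big)[w]+M[c].
\]
Since $w\notin\{u,v\}$, the multiplicity of $w$ here is a constant plus $\beta Nr(W)-f(W)=h(W)$. The multiplicity of any other element is a constant plus a nonnegative combination of $r(W)$ and $f(W)$.

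Let $W\sub W'\in\Delta$. If $W$ is constant, this atom holds because $a$ occurs in $\mu(W')$. Otherwise both sides are nonconstant, $h(W)\le h(W')$, and $r(W)\le r(W')$. We also have $f(W)\le f(W')$. Indeed, if $r(W)=r(W')$, then $W\eqs W'\in\Delta$ and so $h(W)=h(W')$; and if not, $r$ increases by at least $1$ while $h$ increases by at most $1$. Hence $\mu(W)\subseteq\mu(W')$.

Finally, $h(U)=1$ and $h(V)=0$. So $w$ occurs more often in $\mu(U)$ than in $\mu(V)$, and $\tau$ fails.
\end{proof}

\begin{corollary}\label{cor:five}
Restrict attention to atoms whose sides are nonempty. Two positive semirings have the same implication relation for FD+UMI+MDE+MDI iff they have the same type. The same is true for MDIs alone.
\end{corollary}
\begin{proof}
The team consisting of an all-$0$ row and an all-$1$ row, both of weight $1$, satisfies all these atoms and has no constant variable. So no pair is degenerate, and by Theorem~\ref{thm:mdi} the type determines the implication relation. Four implications separate the types.
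\begin{itemize}
\item $x\sub y\models_K y\sub x$ holds in type 1. In the other types it is refuted by the rows $00,01$ with nonzero weights $a,b$ such that $a+b=a$.
\item $\models_K x\sub xy$ holds in type 2. In the other types it is refuted by the rows $00,01$ with weights $u,v$ such that $u+v\notin\{u,v\}$.
\item $x\sub xy\models_K xz\sub xyz$ holds in type 3, by T3. Over $\N[\varepsilon]$ it is refuted by the rows $000,010,001$ with weights $1,\varepsilon,\varepsilon$. So it is derivable in neither $\A_4$ nor $\A_5$, and it fails in types 4 and 5.
\item $x\sub xyz\models_K xy\sub xyz$ holds in type 4, by T4 with the loose chain through $xyz,x,xy$. Over $\N\cup\{\infty\}$ it is refuted by the rows $000,001,010$ with weights $1,1,\infty$. So it fails in type 5.\qedhere
\end{itemize}
\end{proof}

\begin{remark}
Rewriting each FD in $\A_0$ as an MDE by \eqref{eq:fd}, and omitting the UMI rules, gives a complete system for MDEs alone. Likewise, rewriting each FD as an MDI and each MDE as two MDIs turns $\A_i$ into a system for MDIs alone, complete in the sense of Theorem~\ref{thm:mdi}.
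\end{remark}

The proviso in Theorem~\ref{thm:mdi} is necessary, because semirings of type 5 disagree on degenerate pairs. Consider
\[
\{\emptyset\sub x,\ \emptyset\sub y\}\models_K\emptyset\sub xy .
\]
This holds over $\N\cup\{\infty\}$: either some row has weight $\infty$, or the premises make $x$ and $y$ constant. Over $\B[p,q]$ it is refuted by the rows $00,01,10$ with weights $p,q,q$. For idempotent semirings, which all have type 2 or 5, one more rule removes the proviso.

\begin{proposition}\label{prop:idem}
Over an idempotent positive semiring of type 5, the system $\A_5$ with the additional rule $\{\emptyset\sub V,\ V\to U\}\vdash\emptyset\sub U$ is sound and complete for FD+UMI+MDE+MDI.
\end{proposition}
\begin{proof}
By idempotence, the total weight $t$ absorbs the weight of every row. If a set of rows has weight $t$, then so does every larger set. This gives soundness.

Let $\Delta$ be the closure of $\Sigma$. By the proof of Theorem~\ref{thm:mdi}, we only need to refute an atom $U\sub V\notin\Delta$ with $U$ constant. The family $\D=\{W:\emptyset\sub W\in\Delta\}$ contains the constant sets, is closed under subsets and under $W\mapsto W^+$, and does not contain $V$. Let $h=\sum_{C\in\C\cap\D}\rho_C$, and choose $u,v$ with $u+v\notin\{u,v\}$. Take three stars:
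\begin{itemize}
\item a centre of weight $u$ with $h$-satellites of weight $v$;
\item a centre of weight $v$ with $(r-h)$-satellites of weight $v$;
\item a centre of weight $u$ with $r$-satellites of weight $u$.
\end{itemize}
Then $\mu(W)=[u+v]$ for constant $W$. For nonconstant $W$,
\[
\mu(W)=[k_W]+(1+r(W))\big([u]+[v]\big),
\]
where $k_W=u+v$ if $W\in\D$, and $k_W=u$ otherwise. So $U\sub V$ fails.

Let $W\sub W'\in\Delta$. If $W\in\D$, then $W'\in\D$. The atom clearly holds when both sides or neither side lie in $\D$. If only $W'$ does, then $W\eqs W'\notin\Delta$. Hence $r(W)<r(W')$, which supplies the extra copy of $u$ that is needed.
\end{proof}

\subsection{Classes with independence atoms}

In this subsection, $K$ is commutative and multiplicatively cancellative. We replace stars by \emph{linear teams}. In a linear team, each variable takes values in a finite vector space over $\mathbb{F}_2$, the rows form a subspace of the product, and all weights are $1$. If $d(W)$ is the dimension of the projection to $W$, then
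\[
\mu(W)=2^{d(W)}\big[2^{d(D)-d(W)}\,1\big].
\]
So $U\eqs V$ holds iff $d(U)=d(V)$.

Moreover, $U\perp_WV$ holds over $K$ iff it holds in the uniform distribution on the rows. If it holds in that distribution, the defining equations hold in $\N$, and hence in $K$. Conversely, suppose that it holds over $K$. By positivity, any values of $WU$ and $WV$ that agree on $W$ occur in a common row. So $d(WUV)+d(W)=d(WU)+d(WV)$, which says that the conditional mutual information is zero.

Let $\A_{FD+SCI}$ be the system of Beeri, Fagin and Howard \cite{BFH}, which is sound over $K$ by \cite{Han}. It consists of FD and the following rules:
\begin{itemize}
\item reflexivity: $\vdash W\mvd Y$, if $Y\subseteq W$;
\item complementation: $W\mvd Y\vdash W\mvd Z$, if $WYZ=D$ and $Y\cap Z\subseteq W$;
\item augmentation: $W\mvd Y\vdash WW'\mvd YY'$, if $Y'\subseteq W'$;
\item transitivity: $\{W\mvd Y,\ Y\mvd Z\}\vdash W\mvd Z\setminus Y$;
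\item conversion: $W\to Y\vdash W\mvd Y$;
\item coalescence: $\{W\mvd Y,\ Z\to Z'\}\vdash W\to Y\cap Z'$, if $Y\cap Z=\emptyset$.
\end{itemize}
The union rule $\{W\mvd Y,\ W\mvd Z\}\vdash W\mvd YZ$ is derivable \cite{BFH}.

Say that $W\mvd Y$ \emph{splits} a set $T$ if $T$ meets both $Y\setminus W$ and $D\setminus WY$. A singleton is never split.

\begin{theorem}\label{thm:sci}
Let $K$ be positive, commutative and multiplicatively cancellative. Let $\Sigma\cup\{\tau\}$ be a set of FDs, UMIs, MDEs and SCIs such that no SCI in $\Sigma$ splits a side of an MDE in $\Sigma\cup\{\tau\}$. Then $\Sigma\models_K\tau$ iff $\tau$ is derivable from $\Sigma$ in $\A_0\cup\A_{FD+SCI}$. In particular, this holds for all of FD+UMI+UMDE+SCI, and that class has Armstrong relations.
\end{theorem}
\begin{proof}
Let $\Delta$ be the closure of $\Sigma$, and write $r=\sum m_C\rho_C$. Say that $Y$ \emph{cuts} $B$ if both $B\cap Y$ and $B\setminus Y$ are nonempty.

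For $C\in\C$, we partition $D\setminus C$ into blocks as in the usual computation of a dependency basis \cite{Beeri}. Start with one block. While some $W\mvd Y\in\Sigma$ and some block $B$ are such that $W\cap B=\emptyset$ and $Y$ cuts $B$, replace $B$ by $B\cap Y$ and $B\setminus Y$. Call the result $P_C$. The process preserves two properties.
\begin{itemize}
\item[(a)] $C\mvd B\in\Delta$ for each block $B$. In a refinement step, complementation gives $C\mvd D\setminus B$. Augmentation and complementation give $D\setminus B\mvd Y$ and $D\setminus B\mvd D\setminus Y$. Transitivity then yields both new blocks.
\item[(b)] If no SCI in $\Sigma$ splits $T$, then $T\setminus C$ lies within one block.
\end{itemize}

For each $C\in\C$ and $B\in P_C$, associate $m_C$ new independent uniform bits with $B$. Let the value of $x$ be the tuple of all bits whose block contains $x$. This defines a linear team. It satisfies $W\to Z$ iff every block that meets $Z$ meets $W$. It satisfies $W\mvd Y$ iff $Y$ cuts no block disjoint from $W$.

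The SCIs in $\Sigma$ hold by construction. Let $W\to Z\in\Delta$, and let $B\in P_C$ be disjoint from $W$. By (a) and coalescence, $C\to B\cap Z\in\Delta$. As $C$ is closed and disjoint from $B$, we get $B\cap Z=\emptyset$. So the FDs in $\Delta$ hold. By (b), $d(T)=r(T)$ for every unsplit $T$. So an MDE with unsplit sides holds iff it belongs to $\Delta$, and Lemma~\ref{lem:rename} applies.

If $W\to Z\notin\Delta$, then some block of $P_{W^+}$ meets $Z$, and this FD fails. Finally, let $W\mvd Y\notin\Delta$ and $C=W^+$. By conversion, $C\neq D$. Suppose that $Y$ cuts no block of $P_C$. Then $C\mvd Y\setminus C\in\Delta$, by (a) and the union rule. Conversion gives $W\mvd C$ and $W\mvd Y\cap C$. Transitivity and union now give $W\mvd Y\in\Delta$, a contradiction. So $Y$ cuts a block disjoint from $W$, and this SCI fails.
\end{proof}

For UFD+UMI+UMDE+IA, let $\A_\perp$ consist of EQ and the MDI-free cycle rules, all restricted to singletons, and the following rules, in which $|Z|\le1$:
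\begin{itemize}
\item $\vdash x\to x$;\quad $\{Z\to x,\ x\to y\}\vdash Z\to y$;\quad $\emptyset\to y\vdash x\to y$;
\item the four rules of \cite{GPP}: $\vdash\emptyset\perp U$;\quad $U\perp V\vdash V\perp U$;\quad $U\perp VW\vdash U\perp V$;\quad and $\{U\perp V,\ UV\perp W\}\vdash U\perp VW$;
\item $x\perp x\vdash\emptyset\to x$;
\item the composition rule of \cite{HKL}: $\{U\perp V,\ Z\to y\}\vdash U\perp Vy$, if $Z\subseteq V$.
\end{itemize}

\begin{theorem}\label{thm:ia}
Over every positive, commutative and multiplicatively cancellative semiring, $\A_\perp$ is sound and complete for UFD+UMI+UMDE+IA, and this class has Armstrong relations.
\end{theorem}
\begin{proof}
Composition is sound because adjoining to $V$ a variable that it determines only renames its values. For the other rules involving IAs, see \cite[Section 3.2]{Hir}.

Let $\Delta$ be the closure of $\Sigma$, and let $E=\{y:\emptyset\to y\notin\Delta\}$. Put
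\[
\widehat U=\{y\in E:x\to y\in\Delta\text{ for some }x\in U\}.
\]
Composition lets us add determined and constant variables to a side of an IA, and variables can always be removed. So $U\perp V\in\Delta$ iff $\widehat U\perp\widehat V\in\Delta$. In that case $\widehat U\cap\widehat V=\emptyset$, since $y\perp y$ yields $\emptyset\to y$.

Let $\Gamma$ be the set of IAs in $\Delta$ whose sides are disjoint subsets of $E$. It is closed under the four rules of \cite{GPP}, applied to such atoms. We use the construction from that paper, which also appears in \cite[Appendix C]{Hir}. For every IA $\sigma\notin\Gamma$ with disjoint sides in $E$, it gives a set $P\subseteq E$ such that the uniform distribution on the vectors in $\mathbb{F}_2^E$ with even parity on $P$ satisfies $\Gamma$ and violates $\sigma$.

Take one such random vector for each $\sigma$, independently. For $y\in E$, let $\xi_y$ consist of the $y$-coordinates of these vectors and $m_y\ge1$ further independent bits, private to $y$. Then two subfamilies $(\xi_y)_{y\in U}$ and $(\xi_y)_{y\in V}$ are independent iff $U\perp V\in\Gamma$. Give each $x\in D$ the value $(\xi_y)_{y\in\widehat x}$. This defines a linear team that satisfies exactly the IAs in $\Delta$. Because of the private bits, it satisfies a UFD $Z\to y$ iff $\widehat y\subseteq\widehat Z$, that is, iff $Z\to y\in\Delta$.

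It remains to choose the $m_y$. We have
\[
d(x)=d_0(\widehat x)+\sum_{y\in\widehat x}m_y,
\]
where $d_0$ does not depend on them. Define $\preceq$ on variables using chains of singletons in $\Delta$. By CYCLE1, its classes are those of $\eqs$ in $\Delta$. Order the classes linearly, extending $\preceq$. By CYCLE2, the variables outside $E$, if any, form the lowest class, and $d=0$ there.

Treat the other classes in ascending order. Partition the current class according to the set $\widehat x$. By CYCLE2, $\widehat x$ consists of the part containing $x$ and variables from lower classes. So we can choose the $m_y$ separately in each part to make $d$ constant on the class and greater than on all lower classes. The team now satisfies exactly the UMDEs in $\Delta$. Renaming values as in Lemma~\ref{lem:rename} finishes the proof.
\end{proof}

\section{Non-existence of finite axiomatizations}

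In type 2, the rules T2 and MDI reduce every chain to a single MDI. So the cycle rules are needed only for chains with one link, and $\A_2$ is equivalent to finitely many rule schemes. Without MDIs, long cycles are unavoidable over every semiring. We show this by the method of \cite{CFP}, which was applied to the unary class in \cite{Hir24,Hir}.

\begin{theorem}
Over any positive semiring, none of the classes MDE, FD+UMI+UMDE and FD+UMI+MDE has a sound and complete axiomatization whose rules stay within the class and have a bounded number of premises.
\end{theorem}
\begin{proof}
Let $m\geq2$, take indices modulo $m$, and put $\Sigma=\{x_i\to y_i,\ y_i\eqs x_{i+1}:1\le i\le m\}$. By CYCLE2, $\Sigma\models_Ky_1\to x_1$.

Here let $W^+$ denote closure under the FDs $x_i\to y_i$ alone. Let $\Gamma_j$ consist of the FDs that these imply, the trivial UMIs, and the MDEs $U\eqs V$ such that $U^+=V^+$ or $\{U^+,V^+\}=\{y_i^+,x_{i+1}^+\}$ for some $i\neq j$.

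We claim that $\Gamma_j$ is closed under $\A_0$. It is closed under FD and EQ, since the listed pairs are disjoint. For the cycle rules, assume by symmetry that $j=m$. Give $y_i$ the cost $m+1-i$ and every other variable the cost $1$, and let $\varphi(W)$ be the total cost of $W^+$. The MDEs in $\Gamma_m$ preserve $\varphi$. An FD link increases $\varphi$ unless its sides have the same closure. So every FD on a closed chain has sides with the same closure, which proves the claim.

By Theorem~\ref{thm:mde}, each $\Gamma_j$ is closed under implication. Every atom of $\Gamma=\bigcup_j\Gamma_j$ is missing from at most one $\Gamma_j$. So $\Gamma$ is closed under all sound rules with fewer than $m$ premises. But it contains $\Sigma$ and not $y_1\to x_1$. For MDEs alone, rewrite the FDs using \eqref{eq:fd}.
\end{proof}

\section{Complexity results}\label{sec:compl}

The cycle rules range over exponentially many sets, but only the sets occurring in the input are needed. This lets us reverse FDs on cycles, as in the unary algorithms of \cite{CKV,Hir24}.

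\begin{theorem}\label{thm:ptime}
Derivability in each of $\A_0,\dots,\A_5$, $\A_0\cup\A_{FD+SCI}$ and $\A_\perp$ is decidable in polynomial time. Hence so is implication, under the hypotheses of Theorems \ref{thm:mde}, \ref{thm:mdi}, \ref{thm:sci} and~\ref{thm:ia}.
\end{theorem}
\begin{proof}
We begin with $\A_5$; the same procedure without MDIs handles $\A_0$. Let $\T$ be the family of sides of the UMIs, MDEs and MDIs in $\Sigma\cup\{\tau\}$. Let $F$ initially be the set of FDs in $\Sigma$. Define a digraph $G_F$ on the subsets of $D$, with
\begin{itemize}
\item an FD edge from $U$ to $V$ whenever $F\vdash V\to U$;
\item an MDI edge from $U$ to $V$ whenever $U\sub V\in\Sigma$;
\item edges in both directions between the sides of each UMI and MDE in $\Sigma$.
\end{itemize}
Consecutive FD edges can be merged, and all other edges have their ends in $\T$. So reachability between members of $\T$ can be tested in the subgraph induced by $\T$, which is computable in polynomial time.

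While there are $U,V\in\T$ such that $V$ is reachable from $U$, $F\vdash U\to V$ and $F\nvdash V\to U$, add $V\to U$ to $F$. Each addition is justified by CYCLE2, and there are at most $|\T|^2$ additions.

At the end, every FD edge on a closed walk in $G_F$ is reversible. This follows from transitivity if the walk has only FD edges. Otherwise, the edge lies in a maximal run of FD edges whose ends are in $\T$. These ends determine each other, by the stopping condition. Hence so do all sets in the run.

Let $\Delta_0$ consist of
\begin{itemize}
\item the FDs that follow from $F$, and the equivalence closure of the UMIs in $\Sigma$;
\item the MDEs between sets in the same strongly connected component of $G_F$;
\item the MDIs $U\sub V$ such that $V$ is reachable from $U$ using only MDI edges and edges inside components.
\end{itemize}
All these atoms are derivable, and $\Sigma\subseteq\Delta_0$. Every link in $\Delta_0$ is realized by a walk in $G_F$, so the previous paragraph shows that $\Delta_0$ is closed under $\A_5$. Thus $\Delta_0$ is the closure of $\Sigma$. Whether $\tau\in\Delta_0$ can be tested using $\Sigma$, $F$ and the subgraph on $\T$.

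For $\A_1$, replace all MDIs by MDEs and use $\A_0$. The rules T2--T4 derive $U\sub V$ only when a link from $U$ to $V$ is already present. So they change neither $\preceq$ nor the derivable FDs, UMIs and MDEs. An MDI $U\sub V$ is derivable in $\A_i$, for $i\in\{2,3,4\}$, iff $V$ is reachable from $U$ in $G_F$ and, in addition,
\begin{itemize}
\item for $i=3$: $\Sigma^s\vdash_{\A_0}U\eqs V$;
\item for $i=4$: $U$ is reachable from $V$ when MDI edges may also be traversed backwards.
\end{itemize}
Necessity follows by induction on derivations. For $i=3$, the invariant is that $\Sigma^s\vdash_{\A_0}\sigma^s$ for every derivable $\sigma$. For $i=4$, it is that every derivable loose link is realized by a walk that may traverse MDI edges backwards. Sufficiency holds because the conditions exclude \eqref{eq:bad}, as shown in the proof of Theorem~\ref{thm:mdi}. All the conditions can be tested in polynomial time.

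For $\A_0\cup\A_{FD+SCI}$, include the SCIs in $F$ and use derivability in $\A_{FD+SCI}$, which is polynomial by \cite{Beeri}. The argument is unchanged. It also shows that only unary instances of the cycle rules are needed for FD+UMI+UMDE+SCI.

For $\A_\perp$, use the graph on singletons and include the IAs in $F$. Read $F\vdash\sigma$ as $F\models_\B\sigma$, which is decidable in polynomial time for UFDs and IAs \cite{HKL}. The resulting set of atoms contains $\Sigma$, is closed under $\A_\perp$, and is implied by $\Sigma$ over $\B$. By Theorem~\ref{thm:ia}, it is the closure of $\Sigma$.
\end{proof}

The last result explains why MIs are unary in all our completeness theorems, and why MDEs are restricted in Theorems \ref{thm:sci} and~\ref{thm:ia}. Part (i) adapts the word-problem reductions for inclusion dependencies in \cite{CV,Mit}.

\begin{theorem}
Over every positive semiring, implication is undecidable
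\begin{itemize}
\item[(i)] for UFDs together with MIs of arity at most two;
\item[(ii)] for MDEs together with the single premise $t\perp D\setminus\{t\}$, which is both an IA and an SCI.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Given a finite group presentation and a generator $g_p$, it is undecidable whether $g_p$ is trivial in all finite quotients \cite{Slo}; see also \cite[Theorem 2.10]{KY}. Add a generator $g_e$ with the relation $g_pg_e=g_p$, and add generators for inverses and for prefixes of relators. We may then assume that the generators are $g_1,\dots,g_n$ and that every relation has the form $g_ig_j=g_k$ with $j\neq k$.

Let $\Sigma$ contain $x_0\to x_i$ and $x_0\approx x_i$ for $1\le i\le n$, and $x_0x_i\approx x_jx_k$ for each relation $g_ig_j=g_k$. Let $\tau$ be $x_0x_p\approx x_0x_e$.

In a team satisfying $\Sigma$, we have $x_i=\pi_i(x_0)$ for permutations $\pi_i$ of the finite set of values of $x_0$. The binary MIs give $\pi_i\pi_j=\pi_k$ for each relation. If $g_p$ is trivial in all finite quotients, then $\pi_p=\pi_e$, so $\tau$ holds. Conversely, let $G$ be a finite quotient in which $g_p\neq1$. For each $a\in G$, take the row $(a,g_1a,\dots,g_na)$ with weight $1$. This team satisfies $\Sigma$ and violates $\tau$.

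(ii) Consider a matroid on $E$ with rank function $\operatorname{rk}$. An \emph{almost affine representation} \cite{SA} is a set $R\subseteq Q^E$, where $Q$ has finite size $q\ge2$, whose projection to each $U\subseteq E$ has $q^{\operatorname{rk}U}$ elements. Such a representation exists iff the matroid is entropic (\cite{Mat,SA}; see \cite[Section 1.1]{KY}). K\"uhne and Yashfe proved that this property is undecidable \cite[Theorem 1.2]{KY}.

Let $D=E\cup\{t\}$ with a new variable $t$. Let $\Sigma$ consist of $t\perp E$ and, for $U,V\subseteq E$, the atoms
\[
U\eqs V\ \text{ if }\operatorname{rk}U=\operatorname{rk}V,\qquad
U\eqs Vt\ \text{ if }\operatorname{rk}U=\operatorname{rk}V+1.
\]
Let $\tau$ be $E\eqs Et$.

Suppose that a team satisfies $\Sigma$ and violates $\tau$. It is nonempty; put $q=n(t)$. By positivity, $t\perp E$ gives $n(Vt)=q\,n(V)$ for all $V\subseteq E$. Since $\tau$ fails, $q\geq2$. Induction on the rank gives $n(U)=q^{\operatorname{rk}U}$. After renaming values in each column, the projection of the team to $E$ is a representation.

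Conversely, let $R$ be a representation and let $U\subseteq E$. Choose a basis $I$ of $U$ and extend it to a basis $B$ of $E$. By counting, $R$ projects bijectively onto $Q^B$, and its projection to $U$ projects bijectively onto $Q^I$. So all values of $U$ occur equally often in $R$. In the team $R\times Q$ with all weights $1$, the multiset $\mu(W)$ is therefore determined by $n(W)$, for every $W\subseteq D$. This team satisfies $\Sigma$ and violates $\tau$.
\end{proof}

\section{Conclusion and Open Questions}

Reasoning with FDs, UMIs and MDEs is the same over all positive semirings and is tractable in all arities. MDIs detect the additive structure of the semiring, and for atoms with nonempty sides they detect exactly its type. The following questions remain.
\begin{itemize}
\item[(i)] We have not classified degenerate pairs over non-idempotent semirings of type 5. Do they give only finitely many further implication relations, and are these decidable?
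\item[(ii)] Can the weighted unary inclusion dependencies of \cite{Hir,HIV} be added to Theorem~\ref{thm:mdi}?
\item[(iii)] Can unary MDIs be added to Theorems \ref{thm:sci} and~\ref{thm:ia} outside type 1?
\end{itemize}

\end{document}
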